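\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{\LARGE\bf The Worst-Case Order of Continuous Input and State Interval Observers\\ for Nonlinear Systems with Full-Rank Direct Feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time Lipschitz systems with $n$ states, bounded noise, arbitrary unknown inputs and a direct feedthrough matrix of full column rank. Suppose that an estimator with unlimited memory can keep the state interval widths below $\gamma r$ whenever $r$ bounds the noise and the initial uncertainty. We ask how many states a recursive observer with continuous updates needs, in the worst case over such systems, to keep its intervals bounded. For all $\gamma$ above an absolute constant, the answer is $n$ if the feedthrough matrix is square. If it has even one additional row, the answer lies between $(\gamma/144)^n/48$ and $(6\gamma+3)^n+n$. The upper bound comes with state widths $12\gamma r$. Below the lower bound, the widths of every such observer are unbounded along some trajectory of one fixed system, even if the observer is time-varying and has free access to any finite window of past data. A lower bound of the same form holds for the number of bits of a finite-state observer. The Lipschitz constants of the hard systems depend on $n$ and $\gamma$.
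\end{abstract}

\section{Introduction}

\emph{Motivation.} An interval observer replaces the measurement history by a fixed number of variables, from which it computes guaranteed bounds on the state and the unknown input. Khajenejad and Yong \cite{ky20} gave such an observer for Lipschitz systems with full-rank direct feedthrough, together with sufficient conditions for bounded widths, and they asked for necessary conditions. One condition is clearly necessary: the set of states compatible with the data must have bounded diameter. Suppose that it does, with a bound proportional to the noise level. One might then expect a small observer to be stable, at the price of more conservative intervals. We show that this is false in general, and we determine how large the observer has to be.

\emph{Literature review.} The observer of \cite{ky20} stores the endpoints of one state interval and one input interval. Later designs allow rank-deficient feedthrough \cite{ky21}, and add optimized gains or changes of coordinates, with \cite{resilient} or without \cite{tahir,optimal} unknown inputs. Their orders are linear in the dimensions of the plant, and their stability conditions concern the chosen architecture. Existence results that do not fix an architecture are available for point estimators. Incremental detectability characterizes the existence of robustly stable estimators \cite{allan,hu}, and strong nonlinear detectability does so under unknown inputs \cite{guo}. The sufficiency proofs use the entire history, and a finite horizon suffices under further conditions \cite{hu,guo}. Set-membership methods instead approximate the compatible set by many boxes \cite{kieffer,holzinger}. A uniform subdivision needs exponentially many boxes in the state dimension, but this does not show that every method needs that much memory.

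Lower bounds for continuous encodings by the Borsuk--Ulam theorem are classical in approximation theory \cite{devore}, and have recently been applied to recurrent memories \cite{qureshi}. Applied once, such an argument gives a finite loss of accuracy. Instability requires losses that compound indefinitely, in a system whose true uncertainty stays bounded. We know of no earlier matching bounds on the order needed for bounded widths in terms of the noise gain.

\emph{Contributions.} We consider globally Lipschitz systems with full-rank feedthrough whose optimal noise-to-width gain is at most $\gamma$. First, we show that for large $\gamma$ the worst-case order of a stable continuous observer is $n$ with square feedthrough, and $\Theta(\gamma)^n$, with absolute constants, as soon as there is one redundant sensor (Theorem~\ref{thm:main}). Second, in the worst case, conservatism cannot substitute for memory. Order $(6\gamma+3)^n+n$ gives gain $12\gamma$ (Theorem~\ref{thm:upper}), whereas below the lower bound no finite width can be guaranteed, even with a free data window (Theorem~\ref{thm:lower}). This lower bound is the main part of the work, and it has a counterpart for finite-state observers with arbitrary updates. Finally, at each fixed noise level the lower bound persists under uniformly small changes of the model, and hence for real-analytic systems. The systems that give the exponent $n$ have no inputs in the state equation. For prescribed input matrices $B$ and $G$, we obtain the exponent $n-{\rm rk}[B\ G]$ when this is positive.

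\section{Preliminaries}

\emph{Notation.} Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the induced matrix norm. The first unit vector is $e_1$, the all-ones vector is $\mathbf 1$, and $S^N$ is the Euclidean unit sphere of $\mathbb R^{N+1}$. The width of an interval $[\underline s,\overline s]\subset\mathbb R^n$ is $|\overline s-\underline s|$.

We use two standard results.

\begin{prop}[Borsuk--Ulam \cite{matousek}]\label{prop:bu}
For every continuous $Z:S^N\to\mathbb R^N$ there is $\sigma\in S^N$ with $Z(\sigma)=Z(-\sigma)$.
\end{prop}

\begin{prop}[Bounded Differences \cite{mcdiarmid}]\label{prop:mcd}
Let $\psi:\{-1,1\}^K\to\mathbb R$ change by at most $1$ when one entry of its argument changes. Under the uniform distribution, for $t\ge0$, each of the events $\psi\ge\mathbb E\psi+t$ and $\psi\le\mathbb E\psi-t$ has probability at most $\exp(-2t^2/K)$.
\end{prop}

\section{Problem Formulation}

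\noindent\textbf{\emph{System Assumptions.}} As in \cite{ky20}, the plant is
\begin{align}\label{eq:sys}
\begin{array}{rl}
x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\
y_k&=g(x_k)+Du_k+Hd_k+v_k,
\end{array}
\end{align}
with state $x_k\in\mathbb R^n$, known input $u_k\in\mathbb R^m$, unknown input $d_k\in\mathbb R^p$ and output $y_k\in\mathbb R^l$. We call $o_k\triangleq(u_k,y_k)$ the \emph{sample} at time $k$. The following assumptions hold throughout.

\begin{assumption}
$H$ has full column rank. We write $J$ for a left inverse of $H$.
\end{assumption}

\begin{assumption}
$f$ and $g$ are globally Lipschitz, with constants $L_f$ and $L_g$.
\end{assumption}

An \emph{$r$-trajectory} is a solution of \eqref{eq:sys} with $|w_k|,|v_k|\le r$ at all times. Given $r>0$ and a point $x^\circ$, it is \emph{admissible} if also $|x_0-x^\circ|\le r$.

\smallskip
\noindent\textbf{\emph{Unknown Input Signal Assumptions.}} No bound or model is available for $d_k$.

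\begin{defn}[Noise Gain]\label{def:gain}
Let $\Gamma(r)$ be the supremum of $|x_k-x'_k|$ over all $k$ and all pairs of $r$-trajectories that satisfy $|x_0-x'_0|\le2r$ and have the same samples $o_0,\dots,o_k$. The system has \emph{gain at most $\gamma$} if $\Gamma(r)\le\gamma r$ for all $r>0$.
\end{defn}

The smallest interval containing a set has width equal to the diameter of that set. Thus $\Gamma(r)$ is the best worst-case state width achievable with unlimited memory. The gain is a property of the plant alone, and it does not require the initial uncertainty to be forgotten. For instance, it is finite under Condition (i) of \cite[Theorem 2]{ky20}, by the width bound in \cite[Lemma 2]{ky20}.

\begin{defn}[Observers]\label{def:obs}
An \emph{interval observer} with window $h\in\{0,1,\dots\}$ is a recursion
\begin{align}\label{eq:obs}
\begin{array}{rl}
z_k&=\mathcal F_k(z_{k-1},o_{k-h},\dots,o_k),\\
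(\mathcal I^x_k,\mathcal I^d_k)&=\mathcal G_k(z_k,o_{k-h},\dots,o_k),
\end{array}
\end{align}
whose output intervals satisfy $x_k\in\mathcal I_k^x$ and $d_k\in\mathcal I_k^d$ along every admissible trajectory. Here $z_{-1}$ is fixed, and samples with negative indices are omitted. The maps may depend on the plant, on $r$ and on $x^\circ$. The observer is
\begin{enumerate}[(i)]
\item \emph{stable} if the widths of $\mathcal I_k^x$ and $\mathcal I_k^d$ are bounded along each admissible trajectory;
\item \emph{continuous of order $N$} if $z_k\in\mathbb R^N$ and each $\mathcal F_k$ is continuous on the set of arguments that occur along admissible trajectories;
\item a \emph{$b$-bit observer} if $z_k$ takes at most $2^b$ values.
\end{enumerate}
\end{defn}

No regularity is required of $\mathcal G_k$, nor of $\mathcal F_k$ in (iii), and the window is not counted as memory. Some restriction such as (ii) or (iii) is needed, because a discontinuous update can pack the entire history into one real number. With continuous decomposition functions, the observer of \cite{ky20} is continuous of order $2(n+p)$, with $h=1$.

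\begin{problem}\label{prob}
Find the smallest integer $N^*=N^*(n,l,p,\gamma)$ such that every system \eqref{eq:sys} with these dimensions and gain at most $\gamma$ has, for every $r>0$ and $x^\circ$, a stable continuous interval observer of order at most $N^*$.
\end{problem}

\section{The Order of Stable Interval Observers}

The answer depends on whether there are more sensors than unknown inputs. All proofs are in the appendix.

\begin{thm}[Worst-Case Order]\label{thm:main}
Let $n\ge1$.
\begin{enumerate}[(i)]
\item If $l=p\ge1$ and $\gamma\ge8$, then $N^*=n$.
\item If $l>p\ge0$ and $\gamma\ge144\cdot64^{1/n}$, then
\[
\frac1{48}\Big(\frac{\gamma}{144}\Big)^n<N^*\le(6\gamma+3)^n+n .
\]
\end{enumerate}
\end{thm}

An additional sensor never makes a given plant harder to observe. The jump occurs because it gives finite gain to more plants, and using its information may take a great deal of memory.

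\subsection{Interval Observer Design}

The upper bound uses a continuous version of the subdivision method \cite{kieffer}, with weights on a moving grid. Suppose that $\Gamma(6r)\le W<\infty$, and let
\begin{align*}
\mathcal L&\triangleq\{2ri:\ i\in\mathbb Z^n,\ |i|\le\lceil W/(2r)\rceil\},\\
\phi(t)&\triangleq\min\{1,\max\{0,2-t/r\}\}.
\end{align*}
The noise needed to explain a state, or a transition from $\xi$ to $x$, is
\begin{align*}
\epsilon_k(x)&\triangleq\min_d|y_k-g(x)-Du_k-Hd|,\\
E_k(\xi,x)&\triangleq\min_d\left|\begin{bmatrix}x-f(\xi)-Bu_{k-1}-Gd\\ y_{k-1}-g(\xi)-Du_{k-1}-Hd\end{bmatrix}\right|.
\end{align*}
The observer stores a center $\hat x_k$ and weights $\mu_{k,\ell}\in[0,1]$, $\ell\in\mathcal L$. The function $\nu_k$ below is only an intermediate quantity.

\smallskip
\noindent\emph{Memory Update}: Let $\nu_0(x)\triangleq\phi(\epsilon_0(x))\phi(|x-x^\circ|)$ and, for $k\ge1$,
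\begin{multline}\label{eq:nu}
\nu_k(x)\triangleq\phi(\epsilon_k(x))\max_{\ell\in\mathcal L,\,\xi\in\mathbb R^n}\big\{\mu_{k-1,\ell}\\
\times\phi(|\xi-\hat x_{k-1}-\ell|)\,\phi(E_k(\xi,x))\big\}.
\end{multline}
Then set
\begin{align}
\hat x_k&=\textstyle\int x\,\nu_k(x)\,dx\,\big/\int\nu_k(x)\,dx,\label{eq:center}\\
\mu_{k,\ell}&=\max_x\ \nu_k(x)\,\phi(|x-\hat x_k-\ell|).\label{eq:mu}
\end{align}

\noindent\emph{State and Unknown Input Estimation}: With $\hat d_k\triangleq J(y_k-g(\hat x_k)-Du_k)$ and $W_d\triangleq\|J\|(L_gW+r)$,
\begin{align}\label{eq:int}
\mathcal I^x_k=\hat x_k+[-W,W]^n,\quad \mathcal I^d_k=\hat d_k+[-W_d,W_d]^p .
\end{align}

\begin{thm}[Correctness and Stability]\label{thm:upper}
If $\Gamma(6r)\le W<\infty$, then \eqref{eq:nu}--\eqref{eq:int} is a stable continuous interval observer with window $1$, order at most $(W/r+3)^n+n$, and widths $2W$ and $2W_d$. In particular, if the gain is at most $\gamma$, then order $(6\gamma+3)^n+n$ suffices for state width $12\gamma r$.
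\end{thm}

This is a statement about memory. The update involves global optimization and integration, and we make no claim about its running time.

\subsection{Construction of a Hard System}\label{sec:constr}

Let $M$ be a power of two such that $Q\triangleq M^n=2^L\ge64$. We build a system of gain at most $72M$. Its state space contains a grid of $Q$ cells at each of infinitely many scales, and its one informative sensor cannot tell the cells of a grid apart.

The cells are grouped into blocks. When the noise is small compared with the grid, two cells of the same block are never compatible with the same data. The number of blocks halves from one grid to the next, so the true ambiguity disappears before the scale can grow much. A small observer, however, confuses different data records. This refills its blocks as fast as they are removed. The difficulty resembles pointer chasing \cite{nisan}: instructions for all cells arrive before one learns which cell matters.

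\smallskip
\noindent\emph{Blocks.} Let $\mathcal Q\triangleq\{0,\dots,M-1\}^n$, and let $\iota(x)\triangleq\sum_iM^{i-1}x_i$ for $x\in\mathbb R^n$. For $0\le s\le L$, an \emph{$s$-block} is a level set of $\lfloor\iota(q)/2^s\rfloor$ in $\mathcal Q$. There are $Q/2^s$ such blocks. Each has $2^s$ elements and, since $M$ is a power of two, is a product of integer intervals.

\smallskip
\noindent\emph{Cells.} Put $\vartheta\triangleq2^{1/(L+1)}$ and $R\triangleq8M/(\vartheta-1)$. Each \emph{mode} $j\in\mathbb Z$ has a scale $\delta_j\triangleq\vartheta^j$ and centers
\[
c_{j,q}\triangleq\delta_j\big((R+2)e_1+4q\big),\qquad q\in\mathcal Q .
\]
Note that $R\delta_{j+1}=(R+8M)\delta_j$. The \emph{cell} $U_{j,q}$ and its enlargement $V_{j,q}$ are the open cubes about $c_{j,q}$ with radii $\delta_j$ and $2\delta_j$. All the $V_{j,q}$ are disjoint, and those of mode $j$ lie in the slab
\[
\mathcal S_j\triangleq\{x:\ R\delta_j\le e_1^\top x\le(R+4M)\delta_j\}.
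\]
The origin and the \emph{exits} $c_{j,q}+2\delta_je_1$ lie in no enlarged cell.

Write $j=t(L+1)+s$ with $t\in\mathbb Z$ and $0\le s\le L$, and call $s$ the \emph{stage} of $j$. For $q\ne q'$, define
\[
\rho(j;q,q')\triangleq\begin{cases}2^{t+1}&\text{if $q,q'$ share an $s$-block},\\ 2^t&\text{otherwise}.\end{cases}
\]
We will show that confusing these two cells requires a noise level of at least $\rho/6$. By definition,
\begin{equation}\label{eq:rho}
\delta_j/2<\rho(j;q,q')\le2\delta_j .
\end{equation}

\noindent\emph{Configurations.} A \emph{configuration} for mode $j$ is a family $(P_q)_{q\in\mathcal Q}$ of points in the box
\[
\mathcal K_j\triangleq[0,(R+4M)\delta_{j+1}]\times[0,4M\delta_{j+1}]^{n-1}.
\]
It specifies a destination for each cell. It is \emph{safe} if
\begin{equation}\label{eq:safe}
\rho(i;a,a')\le\rho(j;q,q')
\end{equation}
whenever $P_q\in V_{i,a}$ and $P_{q'}\in V_{i,a'}$ for some mode $i$ and some $a\ne a'$. We use three kinds of configurations.
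\begin{itemize}
\item \emph{Wait}$(\tau)$, for $0\le\tau\le1/4$: $P_q=c_{j,q}+2\tau\delta_je_1$ for all $q$.
\item \emph{Move}$(q,\hat q,\lambda)$, for $q\ne\hat q$ in one $s$-block and $0\le\lambda\le1$: $P_q=(1-\lambda)c_{j,q}+\lambda c_{j,\hat q}$, and $P_{q'}=c_{j,q'}$ for all $q'\ne q$.
\item \emph{Advance}: If $s<L$, select half of the $s$-blocks and an injection $\pi$ on their union that maps each selected block into an $(s+1)$-block of its own. Set $P_q=c_{j+1,\pi(q)}$ on the selected blocks and $P_q=0$ elsewhere. If $s=L$, set $P_q=c_{j+1,q}$ for all $q$.
\end{itemize}

\begin{lem}[Safe Paths]\label{lem:path}
There are $\Lambda\ge1$ and, for each $j\in\mathbb Z$, a path $P^j(\tau)$, $0\le\tau\le1$, of safe configurations for mode $j$ such that:
\begin{enumerate}[(i)]
\item each component $P^j_q$ is $\Lambda\delta_j$-Lipschitz, and $P^j_q(1)=0$;
\item $P^j(\tau)=\text{Wait}(\tau)$ for $\tau\le1/4$;
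\item within $\tau\in(1/4,1/2]$, the path visits every Advance configuration and traverses every segment $\lambda\mapsto\text{Move}(q,\hat q,\lambda)$ affinely.
\end{enumerate}
\end{lem}

\noindent\emph{The System.} Define
\begin{align}
f_0(x)&\triangleq P^j_q\big(|x-c_{j,q}|/\delta_j\big),\label{eq:f0}\\
\beta(x)&\triangleq\delta_j-|x-c_{j,q}|\notag
\end{align}
for $x\in U_{j,q}$, and let both vanish outside the cells. Let $\chi:\mathbb R\to\mathbb R$ be the continuous function that is zero on $(-\infty,0]$, equals $R\delta_j$ on $[R\delta_j,(R+4M)\delta_j]$, and has slope $2$ on $[(R+4M)\delta_j,R\delta_{j+1}]$. Set
\[
g_0(x)\triangleq\chi(e_1^\top x)+\beta(x).
\]
For $l>p$, the system $\Sigma_M$ is
\begin{align}\label{eq:hard}
x_{k+1}=f_0(x_k)+w_k,\quad
y_k=\begin{bmatrix}\iota(x_k)e_1+d_k\\ 2\Lambda g_0(x_k)\\ 0_{l-p-1}\end{bmatrix}+v_k ,
\end{align}
where the first output block lies in $\mathbb R^p$ and is absent if $p=0$. Here $H=[I_p\ \ 0]^\top$, while $B$, $D$ and $G$ vanish.

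\subsection{Instability of Observers of Lower Order}

\begin{lem}[Finite Gain]\label{lem:gain}
The maps $f_0$ and $g_0$ are globally Lipschitz, and $\Sigma_M$ has gain at most $72M$.
\end{lem}

\begin{thm}[Unbounded Widths]\label{thm:lower}
Let $r>0$ and $x^\circ=0$. Consider an interval observer for $\Sigma_M$, with any finite window, that is either continuous of order $N\le M^n/48$ or a $b$-bit observer with $b\le M^n/800$. Then there is an admissible trajectory, with $v_k\equiv0$, along which the widths of $\mathcal I^x_k$ are unbounded. If $p\ge1$, so are the widths of $\mathcal I^d_k$.
\end{thm}

The state of this trajectory is itself unbounded, but the data determine it to within $72Mr$ at all times. Hence no condition that guarantees stability of a continuous observer, with order depending only on the dimensions, can hold for all plants of finite gain.

At a given noise level, the result does not depend on nonsmoothness or on exact coincidences in the model.

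\begin{cor}[Robustness]\label{cor:robust}
Fix $r>0$. Replace the maps $f,g$ of $\Sigma_M$ by any globally Lipschitz maps within uniform distance $r/2$ of them. The new system satisfies $\Gamma(6r)\le468Mr$, so Theorem~\ref{thm:upper} applies to it, and the conclusion of Theorem~\ref{thm:lower} holds for it at level $r$. These systems include real-analytic ones.
\end{cor}

\begin{cor}[Prescribed Matrices]\label{cor:matrices}
Let $B,D,G,H$ be given, with $H$ of full column rank, $l>p$ and $n'\triangleq n-{\rm rk}[B\ G]\ge1$. There is a constant $C$, depending only on these matrices, with the following property. For every power of two $M$ with $M^{n'}\ge64$, there are globally Lipschitz $f,g$ for which \eqref{eq:sys} has gain at most $CM$ and, for $x^\circ=0$ and every $r>0$, has no stable continuous interval observer of order at most $M^{n'}/48$.
\end{cor}

\section{Illustrative Example}

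Take $n=20$, $p=1$, $l=2$ and $M=2$. The cells of each mode are indexed by the $2^{20}$ binary words of length $20$, and an $s$-block fixes the last $20-s$ letters. By Lemma~\ref{lem:gain}, the compatible states always fit in an interval of width $144r$. An observer of the size used in \cite{ky20} has $42$ states. By Theorem~\ref{thm:lower}, every continuous observer with at most $21{,}845$ states is unstable.

The mechanism is as follows. On entering a stage $s\ge3$, such an observer is unable to exclude $131{,}072$ cells, one eighth of every block. Two rounds of Move commands raise this number first to at least $218{,}454$ and then to at least $393{,}218$. More than half of the blocks are then at least a quarter full. Advancing these into blocks twice as large restores the original density at a larger scale.

With $n=50$ and the same gain bound $144$, more than $2\times10^{13}$ states are needed. We have not optimized the constants.

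\section{Conclusion}

For Lipschitz systems with full-rank feedthrough and sufficiently large gain bound $\gamma$, the worst-case order of a stable continuous interval observer is $n$ without redundant sensors and $\Theta(\gamma)^n$ with them. In the second case, gridding the compatible set is optimal in memory, up to the constant multiplying $\gamma$, even if only bounded widths are required. Our hard systems have Lipschitz constants that depend on $n$ and $\gamma$, and they need not forget their initial uncertainty. We leave open the exact order when $L_f$ and $L_g$ are also prescribed, and the exact exponent for prescribed nonzero $B$ and $G$.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:upper}}

\noindent\textbf{The set $\{\nu_k>0\}$ has diameter at most $W$.}
Let $\nu_k(x)>0$ and put $\xi_k=\tilde\xi_k=x$. Suppose that $i\ge1$ and $\nu_i(\tilde\xi_i)>0$. By \eqref{eq:nu}, there are $\ell$ with $\mu_{i-1,\ell}>0$ and a point $\xi_{i-1}$, within $2r$ of $\hat x_{i-1}+\ell$, such that $E_i(\xi_{i-1},\tilde\xi_i)<2r$. By \eqref{eq:mu}, there is a point $\tilde\xi_{i-1}$, also within $2r$ of $\hat x_{i-1}+\ell$, with $\nu_{i-1}(\tilde\xi_{i-1})>0$. Hence $|\xi_{i-1}-\tilde\xi_{i-1}|\le4r$.

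Repeating this down to $i=1$ gives $\xi_0,\dots,\xi_k$ with
\[
E_i(\xi_{i-1},\xi_i)\le6r,\quad \epsilon_k(\xi_k)\le2r,\quad |\xi_0-x^\circ|\le6r .
\]
This is a $6r$-trajectory that produces the observed samples and ends at $x$. Any two such trajectories start within $12r$ of each other, so their endpoints are within $\Gamma(6r)\le W$.

\smallskip
\noindent\textbf{Continuity.}
The functions $\epsilon_k$ and $E_k$ are distances from continuous expressions to fixed subspaces, and $\xi-\hat x_{k-1}-\ell$ in \eqref{eq:nu} may be restricted to a fixed compact cube. Thus $\nu_k(x)$ is jointly continuous in $x$, the previous memory and the two samples. Its support is bounded, locally uniformly in the memory and the samples. Indeed, $\xi$ is bounded there, the second row of $E_k$ then bounds $d$ because $H$ has full column rank, and the first row bounds $x$. Therefore \eqref{eq:center} and \eqref{eq:mu} are well defined and continuous wherever $\nu_k\not\equiv0$.

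\smallskip
\noindent\textbf{Correctness.}
Along an admissible trajectory, $\nu_0(x_0)=1$. Suppose that $\nu_k(x_k)=1$. Then $\hat x_k$ is an average of points within $W$ of $x_k$, so $|\hat x_k-x_k|\le W$. Hence some $\ell\in\mathcal L$ satisfies $|x_k-\hat x_k-\ell|\le r$, and $\mu_{k,\ell}=1$. Taking this $\ell$ and $\xi=x_k$ in \eqref{eq:nu} gives $\nu_{k+1}(x_{k+1})=1$. By induction, $x_k\in\mathcal I_k^x$ for all $k$.

Since $d_k-\hat d_k=J(g(\hat x_k)-g(x_k)-v_k)$, we also have $d_k\in\mathcal I_k^d$. Finally, $\mathcal L$ has at most $(W/r+3)^n$ elements. \qed

\subsection{Proof of Lemma \ref{lem:path}}

Multiplication by $2$ maps mode $j$ to mode $j+L+1$ and doubles $\rho$, so it preserves safety. It therefore suffices to construct piecewise affine paths for $j=0,\dots,L$ and to set $P^{t(L+1)+s}=2^tP^s$. A common $\Lambda$ then exists.

\smallskip
\noindent\textbf{The listed configurations are safe.}
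They all lie in $\mathcal K_j$. In a Wait configuration, $P_q\in V_{j,q}$, so \eqref{eq:safe} holds with equality.

In a Move configuration, the moving point lies in the convex hull of the centers of its block. The block is a product of integer intervals, so this hull meets $V_{i,a}$ only if $i=j$ and $a$ belongs to the block. Thus no point changes its block, and \eqref{eq:safe} again holds with equality.

An Advance with $s<L$ leaves $t$ unchanged, and it sends cells of different blocks to different blocks or to the origin. So it does not increase $\rho$. For $s=L$, all pairs have $\rho=2^{t+1}$ before the Advance, because there is a single block. They have the same value afterwards, because $t$ increases by one and the $0$-blocks are singletons.

\smallskip
\noindent\textbf{They can be connected safely.}
Call a configuration \emph{parked} if none of its points lies in an enlarged cell. Any two parked configurations are joined by moving one point at a time along a straight segment in $\mathcal K_j$. At most one point is then in an enlarged cell at any moment, so \eqref{eq:safe} is vacuous.

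Now consider Wait$(1/4)$, an Advance configuration, or an endpoint of a Move segment. Each of its points is either the origin or lies between a center and its exit. Slide all points of the latter kind to their exits. No point enters a new enlarged cell, so safety is preserved, and the result is parked.

We can thus join Wait$(1/4)$, the finitely many Move segments and Advance configurations, and the parked configuration $0$ into one safe polygonal path. A piecewise affine parametrization gives (i)--(iii). \qed

\subsection{Proof of Lemma \ref{lem:gain}}

The function $\beta$ is the distance to the complement of the union of the cells. It is $1$-Lipschitz, so $g_0$ is $3$-Lipschitz, and $g_0(0)=0$. By Lemma~\ref{lem:path}(i),
\begin{align}\label{eq:flip}
\begin{array}{c}
|f_0(x)|\le\Lambda\beta(x),\\
|f_0(x)-f_0(x')|\le\Lambda|\beta(x)-\beta(x')|,
\end{array}
\end{align}
the first for all $x$ and the second for $x,x'$ in one cell. If $x,x'$ do not lie in one cell, then $\beta(x)+\beta(x')\le|x-x'|$. Hence $f_0$ is $\Lambda$-Lipschitz.

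Take two $r$-trajectories as in Definition~\ref{def:gain}. The only consequence of equal outputs that we use is
\begin{equation}\label{eq:gclose}
|g_0(x_k)-g_0(x'_k)|\le r/\Lambda\le r
\end{equation}
at each time considered. We say that time $k$ has
\begin{itemize}
\item \emph{type I in mode $j$} if $x_k,x'_k$ lie in distinct cells of mode $j$;
\item \emph{type II in mode $j$} if one of them lies in a cell of mode $j$, while the other lies in no cell and outside $\mathcal S_j$;
\item \emph{type 0} otherwise.
\end{itemize}

\noindent\textbf{Step 1: After a time $k$ of type 0, $|x_{k+1}-x'_{k+1}|\le3r$.}
It suffices to show that $|f_0(x_k)-f_0(x'_k)|\le r$. This is clear if neither point is in a cell. Suppose that they share a cell, or that one is in a cell of mode $j$ and the other is in $\mathcal S_j$ but in no cell. Then their $\chi$ terms agree, and \eqref{eq:flip} and \eqref{eq:gclose} give the bound. The remaining case is that they lie in cells of modes $i<j$. Their $g_0$ values then differ by at least
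\[
R\delta_j-(R+1)\delta_{j-1}=(8M-1)\delta_{j-1}\ge2\delta_j .
\]
So $\beta(x_k)+\beta(x'_k)\le2\delta_j\le r/\Lambda$, and \eqref{eq:flip} applies again.

\smallskip
\noindent\textbf{Step 2: If $k$ has type I or II in mode $j$ and $\delta_j>3r$, then $k\ge1$ and $k-1$ has type I.}
In both types, $|x_k-x'_k|\ge\delta_j>3r$. This excludes $k=0$ and, by Step 1, type 0 at time $k-1$. If $k-1$ had type II, one of $x_k,x'_k$ would have norm at most $r$, since $f_0=0$ outside the cells. By \eqref{eq:gclose}, both values of $g_0$ at time $k$ would be at most $4r$. But one of them exceeds $R\delta_j>4r$.

\smallskip
\noindent\textbf{Step 3: If $x_k\in U_{j,a}$ and $x'_k\in U_{j,a'}$ with $a\ne a'$, then $\rho(j;a,a')\le6r$.}
We use induction on $k$. If $\delta_j\le3r$, the claim follows from \eqref{eq:rho}. Otherwise, by Step 2, $x_{k-1}\in U_{i,q}$ and $x'_{k-1}\in U_{i,q'}$ for some $i$ and $q\ne q'$. Let $\tau,\tau'$ be the corresponding arguments in \eqref{eq:f0}. By \eqref{eq:gclose}, $\delta_i|\tau-\tau'|\le r/\Lambda$. Therefore
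\[
|x_k-P^i_q(\tau)|\le r,\qquad |x'_k-P^i_{q'}(\tau)|\le2r ,
\]
with the same $\tau$ in both. As $2r<\delta_j$, we obtain $P^i_q(\tau)\in V_{j,a}$ and $P^i_{q'}(\tau)\in V_{j,a'}$. Safety of $P^i(\tau)$ and the induction hypothesis give $\rho(j;a,a')\le\rho(i;q,q')\le6r$.

\smallskip
\noindent\textbf{Step 4: Types I and II occur only in modes $j$ with $\delta_{j+1}<15r$.}
For type I, Step 3 and \eqref{eq:rho} give $\delta_j<12r$. Suppose that $k$ has type II with $\delta_j>3r$, say with $x_k\in U_{j,a}$. By Step 2, time $k-1$ has type I in some mode $i$, and $f_0(x_{k-1})\in\mathcal K_i\cap V_{j,a}$. This forces $j\le i+1$, so $\delta_j<12\vartheta r$. In all cases $\delta_{j+1}<12\vartheta^2r<15r$, because $L\ge6$.

\smallskip
\noindent\textbf{Step 5: The gain bound.}
If $k=0$, or if $k-1$ has type 0, then $|x_k-x'_k|\le3r$. Otherwise $\xi\triangleq f_0(x_{k-1})$ and $\xi'\triangleq f_0(x'_{k-1})$ lie in some $\mathcal K_j$ with $\delta_{j+1}<15r$. Their coordinates other than the first differ by at most $4M\delta_{j+1}$. For the first coordinate, note that
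\[
-4M\delta_{j+1}\le g_0(x)-e_1^\top x\le\delta_{j+1}\quad\text{for }x\in\mathcal K_j .
\]
Moreover, $|g_0(\xi)-g_0(\xi')|\le3r+r+3r$, by \eqref{eq:gclose} at time $k$. Hence $|\xi-\xi'|\le(4M+1)\delta_{j+1}+7r$. Since $M\ge2$,
\[
|x_k-x'_k|\le15(4M+1)r+9r\le72Mr. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:lower}}

All trajectories in this proof have $u_k=0$, $v_k=0$ and $d_k=-\iota(x_k)e_1$. The sample at time $k$ is then a fixed linear function of $g_0(x_k)$. The centers of mode $j$ are fixed points of $f_0$, and they all produce the same \emph{resting sample}.

A \emph{bundle} in mode $j$, with occupied set $\mathcal A\subseteq\mathcal Q$, consists of admissible trajectories on a common time interval $[0,k]$, one ending at $c_{j,q}$ for each $q\in\mathcal A$, which all give the same $z_k$ and the same window $o_{k-h},\dots,o_k$. The observer returns the same intervals at time $k$ for all members. If the members are continued so as to produce the same samples, their memories and windows remain equal. We may discard members at any time.

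\smallskip
\noindent\textbf{Step 1: Issuing commands.}
In mode $j$, fix an integer $T\ge1$ with $2^{-T}\delta_j\le r$. Let $\tau\in(1/4,1/2]$. Starting at $x_k=c_{j,q}$, apply $w_k=2^{-T}\tau\delta_je_1$ and then $T+1$ steps without noise. By Lemma~\ref{lem:path}(ii),
\[
x_{k+1+i}=c_{j,q}+2^{i-T}\tau\delta_je_1,\qquad 0\le i\le T,
\]
and then $x_{k+T+2}=P^j_q(\tau)$. The samples at times $k+1,\dots,k+T+1$ depend continuously on $\tau$ and do not depend on $q$. If $P^j_q(\tau)$ is a center, the last sample is the resting sample of its mode.

By Lemma~\ref{lem:path}(iii), every Advance and Move can be executed in this way, with $\tau$ affine in $\lambda$ for a Move. In particular, an Advance that selects all occupied blocks turns a bundle in mode $j$ into a bundle in mode $j+1$.

\smallskip
\noindent\textbf{Step 2: Almost all occupied cells can be duplicated.}
Let $\mathcal A$ be the occupied set of a bundle at stage $s$. Suppose that it has $K$ elements, with $Q/48<K\le Q/4$, and fills at most half of each $s$-block. Assign to each $q\in\mathcal A$ a different unoccupied index $\hat q$ in the same block. We claim that there is a later bundle in the same mode, whose members extend members of the given one, with occupied set
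\begin{equation}\label{eq:dup}
\{q,\hat q:\ q\in\mathcal A'\},
\end{equation}
where $\mathcal A'\subseteq\mathcal A$ omits at most $Q/48$ elements.

For $\alpha\in[-1,1]^{\mathcal A}$, execute the commands
\[
\text{Move}\big(q,\hat q,(1+\alpha_q)/2\big),\qquad q\in\mathcal A,
\]
in a fixed order, followed by $h$ steps without noise. Suppose that $|\alpha_q|=1$. The member that starts at $c_{j,q}$ is then at a center after every command. It ends at $c_{j,q}$ if $\alpha_q=-1$, and at $c_{j,\hat q}$ if $\alpha_q=1$. The other commands do not move it, since $\hat q\notin\mathcal A$.

All members with $|\alpha_q|=1$ generate the same sequence of samples. This sequence has fixed length, depends continuously on $\alpha$, and ends with $h+1$ resting samples. For each $\alpha$ with at least one entry $\pm1$, let $Z(\alpha)$ be the resulting final memory.

It suffices to find $\alpha,\alpha'$ with $Z(\alpha)=Z(\alpha')$ and with $\alpha_q=-\alpha'_q\in\{-1,1\}$ for all but at most $Q/48$ indices $q$. For each of these good indices, the continuations under $\alpha$ and $\alpha'$ together reach both $c_{j,q}$ and $c_{j,\hat q}$. All these continuations share their final memory and window, which gives \eqref{eq:dup}.

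\emph{Continuous observers.} We use the parametrization of sign patterns from the Hobby--Rice theorem \cite{hobby}. Number $\mathcal A$ as $1,\dots,K$. For $\sigma\in S^N$, cut $[0,K]$ into consecutive intervals $I_0,\dots,I_N$ of lengths $K\sigma_0^2,\dots,K\sigma_N^2$, and put
\[
\alpha_q(\sigma)\triangleq\sum_{i=0}^N{\rm sgn}(\sigma_i)\,{\rm length}\big(I_i\cap[q-1,q]\big).
\]
This map is odd. It is continuous, because the $i$-th term is bounded in magnitude by $K\sigma_i^2$. There are $N$ cut points, so at most $N<K$ entries differ from $\pm1$. The samples associated with $\alpha(\sigma)$ thus always come from an admissible trajectory, and $Z(\alpha(\sigma))$ is continuous in $\sigma$. Proposition~\ref{prop:bu} gives $\sigma$ with $Z(\alpha(\sigma))=Z(-\alpha(\sigma))$. Since $N\le Q/48$, this is the required pair.

\emph{$b$-bit observers.} Some level set $\mathcal Y$ of $Z$ in $\{-1,1\}^K$ has probability at least $2^{-b}$. Let $\psi$ be the Hamming distance to $\mathcal Y$, let $\psi_*$ be its minimum on $-\mathcal Y$, and put $\omega\triangleq\sqrt{Kb\ln2/2}$. The events $\psi\le0$ and $\psi\ge\psi_*$ each have probability at least $2^{-b}$. Proposition~\ref{prop:mcd} therefore gives $\mathbb E\psi\le\omega$ and $\psi_*\le\mathbb E\psi+\omega$. Hence
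\[
\psi_*\le\sqrt{2Kb\ln2}\le Q\sqrt{\ln2}/40<Q/48 .
\]
So there are $\alpha,\alpha'\in\mathcal Y$ such that $\alpha$ and $-\alpha'$ differ in fewer than $Q/48$ entries, as required.

\smallskip
\noindent\textbf{Step 3: Passing through one stage.}
Let $3\le s\le L$, and suppose that a bundle at stage $s$ occupies exactly $2^{s-3}$ cells of every $s$-block, hence $Q/8$ cells in all. One application of Step 2 gives at least $2(Q/8-Q/48)=5Q/24$ occupied cells, with at most a quarter of each block occupied. A second application gives at least
\[
2(5Q/24-Q/48)=3Q/8
\]
occupied cells, with at most half of each block occupied.

If half or more of the blocks were less than a quarter full, there would be fewer than $Q/8+Q/4=3Q/8$ occupied cells. So more than half of the blocks contain at least $2^{s-2}$ occupied cells.

If $s<L$, select half of all the blocks from among these. Keep exactly $2^{s-2}$ members in each, discard all other members, and Advance. The new bundle occupies exactly $2^{(s+1)-3}$ cells of every $(s+1)$-block. If $s=L$, keep $Q/8$ members and Advance to stage $0$.

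\smallskip
\noindent\textbf{Step 4: Restarting the cycle.}
Suppose that a bundle at stage $0$ has $Q/8$ members. They lie in different blocks, and an Advance at a stage below $L$ preserves this. At stages $0$, $1$ and $2$, an Advance selects $Q/2$, $Q/4$ and $Q/8$ blocks, respectively, so each can include all occupied blocks. After these three commands, each of the $Q/8$ blocks of stage $3$ contains exactly one member. This is the hypothesis of Step 3.

\smallskip
\noindent\textbf{Step 5: One trajectory with unbounded widths.}
Choose a mode $j_0$ of stage $0$ so negative that all its centers have norm at most $r$. Any $Q/8$ of them form a bundle at time $0$. Steps 3 and 4 then produce bundles in all modes $j\ge j_0$, at increasing times $k_j$. Each is finite and has at least two members, and each member of a later bundle extends a member of the preceding one. By K\H{o}nig's lemma, there is an infinite admissible trajectory whose restriction to $[0,k_j]$ belongs to the bundle of mode $j$ for every $j$.

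Along this trajectory, $\mathcal I^x_{k_j}$ contains two distinct centers of mode $j$, so its width is at least $4\delta_j$. The values of $\iota$ at these centers also differ by at least $4\delta_j$, so the same bound holds for $\mathcal I^d_{k_j}$ if $p\ge1$. Since $\delta_j\to\infty$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Part (i).}
Let $z_0=x^\circ$ and
\[
z_{k+1}=f(z_k)+Bu_k+GH^{-1}(y_k-g(z_k)-Du_k).
\]
This is a noise-free trajectory of \eqref{eq:sys} with the observed samples, so $|z_k-x_k|\le\gamma r$. The intervals \eqref{eq:int}, with $\hat x_k=z_k$ and $W=\gamma r$, give a stable continuous observer of order $n$.

Conversely, take $f(x)=Ax$ with $A={\rm diag}(\frac12,\dots,\frac1{n+1})$, $G=\mathbf 1e_1^\top$, $H=I$, and $g$, $B$, $D$ equal to zero. Two $r$-trajectories with equal outputs satisfy $|x_{k+1}-x'_{k+1}|\le\frac12|x_k-x'_k|+4r$, so the gain is at most $8$.

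Consider a continuous observer of order less than $n$, and any finite admissible trajectory. For $\theta>0$ and $\sigma\in S^{n-1}$, continue the trajectory without noise, using the unknown inputs $\theta\sigma_1e_1,\dots,\theta\sigma_ne_1$ followed by $h+1$ zeros. By Proposition~\ref{prop:bu}, some $\sigma$ and $-\sigma$ give the same final memory, and their final windows agree. Their final states differ by
\[
2\theta A^h[A^{n-1}\mathbf 1\ \cdots\ \mathbf 1]\sigma .
\]
The matrix is invertible, so the width can be made as large as we wish by choosing $\theta$. Repeating this from either continuation gives a trajectory with unbounded widths.

\smallskip
\noindent\textbf{Part (ii).}
The upper bound is Theorem~\ref{thm:upper}. Let $M$ be the largest power of two not exceeding $\gamma/72$. Then $M>\gamma/144$, so $M^n\ge64$. By Lemma~\ref{lem:gain}, $\Sigma_M$ has gain at most $\gamma$, and Theorem~\ref{thm:lower} gives $N^*>M^n/48$. \qed

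\subsection{Proof of Corollary \ref{cor:robust}}

The change of model can be absorbed into the noise. Every $6r$-trajectory of the new system is a $6.5r$-trajectory of $\Sigma_M$, which gives $\Gamma(6r)\le468Mr$. Every trajectory of $\Sigma_M$ that is admissible at level $r/2$ is admissible for the new system at level $r$, with the same states, inputs and outputs. An observer for the latter is therefore an observer for the former, and Theorem~\ref{thm:lower} applies. Finally, convolution with a sufficiently narrow Gaussian approximates a globally Lipschitz map uniformly by a real-analytic map, without increasing its Lipschitz constant. \qed

\subsection{Proof of Corollary \ref{cor:matrices}}

Choose $\Pi\in\mathbb R^{n'\times n}$ with $\|\Pi\|=1$ whose kernel is the range of $[B\ G]$, and let $S$ be a right inverse of $\Pi$. Choose $\eta\in\mathbb R^l$ at distance $1$ from the range of $H$. Construct $f_0$, $g_0$, $\iota$ and $\Lambda$ in dimension $n'$. Let $\kappa(x)\triangleq\iota(\Pi x)e_1\in\mathbb R^p$, omitted if $p=0$, and set
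\begin{align*}
f(x)&=Sf_0(\Pi x)+G\kappa(x),\\
g(x)&=2\Lambda g_0(\Pi x)\eta+H\kappa(x).
\end{align*}
With $\xi_k\triangleq\Pi x_k$ and $\tilde d_k\triangleq d_k+\kappa(x_k)$, we have
\begin{align*}
\xi_{k+1}&=f_0(\xi_k)+\Pi w_k,\\
y_k&=2\Lambda g_0(\xi_k)\eta+Du_k+H\tilde d_k+v_k .
\end{align*}

Let $\Delta$ denote differences between two $r$-trajectories as in Definition~\ref{def:gain}. The choice of $\eta$ gives $|\Delta g_0(\xi_k)|\le r/\Lambda$, and then $|\Delta\tilde d_k|\le2\|J\|(1+|\eta|)r$. The proof of Lemma~\ref{lem:gain} gives $|\Delta\xi_k|\le72Mr$. For $k\ge1$,
\[
\Delta x_k=S(\Delta\xi_k-\Pi\Delta w_{k-1})+G\Delta\tilde d_{k-1}+\Delta w_{k-1},
\]
so the gain is at most $CM$.

For the lower bound, run the proof of Theorem~\ref{thm:lower} for $\xi_k$ at level $r/\|S\|$, with $x_k=S\xi_k$, $u_k=0$ and $\tilde d_k=0$. These trajectories are admissible at level $r$, and their samples are a fixed linear function of $g_0(\xi_k)$. Since $|\Delta x_k|\ge|\Delta\xi_k|$, the widths are unbounded. \qed

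\end{document}
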